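\documentclass[11pt]{article}
\usepackage[scale=.675,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\PE}{\mathsf{P}}
\newcommand\vecf{{\boldsymbol f}}
\newcommand\vecg{{\boldsymbol g}}
\newcommand\vech{{\boldsymbol h}}
\newcommand\vecm{{\boldsymbol m}}
\newcommand\vecq{{\boldsymbol q}}
\newcommand\vecv{{\boldsymbol v}}
\newcommand\vecx{{\boldsymbol x}}
\newcommand\vecy{{\boldsymbol y}}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\title{Coherence and proper scoring rules:\\ a proof by exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Under any continuous, strictly proper scoring rule, an incoherent forecast is
strongly dominated by a coherent one, whereas no rival even weakly dominates a
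coherent forecast. We give a short proof of this theorem of Predd, Seiringer,
Lieb, Osherson, Poor and Kulkarni. The dominating forecast lists the relative
frequencies in a well-chosen finite sample, and domination is verified by
exchanging one member of the sample. Bounded and unbounded rules are treated
together. The only theorem of analysis required is that of Bolzano and
Weierstrass.
\end{abstract}

\section{Introduction}

A forecaster assigns numbers to finitely many events, and is then charged a
penalty that reflects how far each number lies from the truth. Two questions
may be asked about the forecast.
\begin{itemize}
\item Do its numbers agree with some probability measure?
\item Is it safe from rivals that pay less whatever happens?
\end{itemize}

\noindent
\citet{Predd09} showed that the answers coincide whenever the penalty comes
from a continuous ``proper'' scoring rule. Our purpose is to prove their result
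(Theorem~\ref{thm1} below) in full, without derivatives, convex functions,
separating hyperplanes, or a minimax theorem. The next section illustrates the
idea and reviews earlier proofs. Section~\ref{frame} states the theorem, and
Section~\ref{twop} recasts two of the definitions in convenient form. The
argument itself is in Section~\ref{main}. Some extensions are noted at the end.

\section{Intuitive account of the proof}\label{intuit}

Suppose that $E\subseteq F$, yet you announce $.8$ for $E$ and $.3$ for $F$.
With $1$ for true and $0$ for false, the possibilities for $(E,F)$ are $(1,1)$,
$(0,1)$ and $(0,0)$. Let your penalty be the sum of your squared errors
\citep{Brier50}.

A rival fills an urn with five balls, marks each with a possibility, and
announces the relative frequencies of $E$ and $F$ in the urn. If the three
possibilities receive $3$, $1$ and $1$ balls, she announces $(.6,.8)$. Call
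your penalty minus hers her \textbf{advantage}. Summed over the balls it must be
positive, since relative frequencies are the best forecast for a draw from the
urn. By Table~\ref{tab} the total is $3(.33)+.73-.27=1.45$. Nevertheless, you
beat her at $(0,0)$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
 & yours & first urn & second urn\\
Possibility & $(.8,.3)$ & $(.6,.8)$ & $(.4,.6)$\\\hline
$(1,1)$ & $.53$ & $.20$ & $.52$\\
$(0,1)$ & $1.13$ & $.40$ & $.32$\\
$(0,0)$ & $.73$ & $1.00$ & $.52$
\end{tabular}
\caption{Penalties before and after the exchange of one ball}\label{tab}
\end{table}

Now tamper with the urn in your own favor. Take out a ball on which you lose,
say one marked $(1,1)$, and put in one marked $(0,0)$. The rival's forecast
becomes $(.4,.6)$ and her total advantage falls to $1.25$. No further exchange
of this kind is available, because she now beats you everywhere. The proof
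follows this pattern. In a large urn, one exchange barely moves the rival's
forecast, so trading a ball on which you clearly lose for one on which you do
not lowers her total advantage. Hence the urn with the \emph{least} total
advantage should yield a forecast that beats yours in every possibility.

The connection between coherence and domination goes back to \citet{def74},
who treated squared error. \citet{Lindley82} considered more general scores, for
which undominated forecasts are coherent after a transformation. To obtain
Theorem~\ref{thm1}, \citet{Predd09} represent the scoring rule by a convex
function, in the manner of \citet{Savage71}, and project onto the coherent
forecasts using the associated Bregman divergence. Unbounded rules require a
further induction over the faces of the unit cube. \citet{SSK09} proceed instead
through a strengthened minimax theorem, and also study discontinuous rules.

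An extension to non-additive penalties was announced by \citet{Pettigrew22} and
proved by \citet{Nielsen22} and \citet{Pruss21}.\footnote{Our account of the
papers of Pettigrew and Nielsen relies on \citet{Pruss24}.} Pruss's proof
applies hyperplane separation twice to the convex hull of the finite penalty
vectors. Another proof \citep{Pruss24} combines separation with semicontinuity
properties of the least expected penalty, one of them due to Nielsen.

Our argument has debts of its own. For bounded rules, the rival's advantage per
ball is exactly the divergence that Predd et al.\ minimize, and the urn plays
the role of a least favorable distribution (see \citealp{GD04}). Minimizing a
potential over finitely many configurations and then moving a single unit is
the device of \citet{Rosenthal73} for congestion games. Comparing the best
forecasts for two neighboring samples is familiar from the ``be the leader''
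inequality of online learning \citep{KV05}. What seems to be new is the use of
such an exchange to prove Theorem~\ref{thm1}.

\section{Framework and Main Result}\label{frame}

The setting is that of \citet{Predd09}. Fix a nonempty set $\Omega$, possibly
infinite, and \textbf{events} $E_1,\dots,E_n\subseteq\Omega$, where $n\ge1$. As
usual, $0\cdot\infty=0$.

\begin{defn}\label{coh}
A \textbf{forecast} is a vector $\vecf\in[0,1]^n$. It is \textbf{coherent} if
some probability measure $\mu$ on $\Omega$ satisfies $\mu(E_i)=f_i$ for every $i$.
\end{defn}

\begin{defn}\label{rule}
A \textbf{proper scoring rule} is a map $s:\{0,1\}\times[0,1]\to[0,\infty]$ with
two properties.\footnote{Following Predd et al., we let ``proper'' include both
strictness and continuity.}
\begin{enumerate}
\item For each $p\in[0,1]$, the only minimizer of $x\mapsto ps(1,x)+(1-p)s(0,x)$ is $x=p$.
\item Both $s(0,\cdot)$ and $s(1,\cdot)$ are continuous as maps into $[0,\infty]$.
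\end{enumerate}
\end{defn}

Each $\omega\in\Omega$ determines a vector $\vecv_\omega\in\{0,1\}^n$, whose
$i$th entry is $1$ exactly when $\omega\in E_i$. Let
$V=\{\vecv_\omega:\omega\in\Omega\}$ be the finite set of these
\textbf{possibilities}. Scores depend on $\omega$ only through $\vecv_\omega$,
so we work with $V$.

\begin{defn}\label{dom}
The \textbf{penalty} of a forecast $\vecf$ at $\vecv\in V$ is
\[
\PE(\vecv,\vecf)=\sum_{i=1}^n s(v_i,f_i).
\]
A forecast $\vecg$ \textbf{weakly dominates} $\vecf$ if
$\PE(\vecv,\vecg)\le\PE(\vecv,\vecf)$ for all $\vecv\in V$. It \textbf{strongly
dominates} $\vecf$ if all these inequalities are strict.
\end{defn}

\noindent
By Definition~\ref{rule}(b), each $\PE(\vecv,\cdot)$ is a continuous map into $[0,\infty]$.

\begin{thm}[\citealp{Predd09}]\label{thm1}
Let $s$ be a proper scoring rule and $\vecf$ a forecast.
\begin{enumerate}
\item If $\vecf$ is coherent, no forecast $\vecg\neq\vecf$ weakly dominates it.
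\item If $\vecf$ is incoherent, some coherent forecast strongly dominates it.
\end{enumerate}
\end{thm}

\section{Two Propositions}\label{twop}

We first give names to the urn and its frequencies.

\begin{defn}\label{wt}
A \textbf{weighting} is a function $w:V\to[0,\infty)$ whose \textbf{size}
$|w|=\sum_{\vecv}w(\vecv)$ is positive. Its \textbf{mean} is the forecast
$\vecm(w)=|w|^{-1}\sum_{\vecv}w(\vecv)\,\vecv$. A \textbf{sample} is a weighting
all of whose values are positive integers.
\end{defn}

\noindent
Thus a sample is an urn with \emph{at least one} ball for each possibility. The
following standard facts restate Definitions~\ref{coh} and~\ref{rule}(a), and
are checked in Section~\ref{proofs}. The first is de Finetti's.

\begin{prop}\label{p1}
The coherent forecasts are exactly the means of weightings.
\end{prop}

\begin{prop}\label{p2}
For every weighting $w$ and every forecast $\vech\ne\vecm(w)$,
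\begin{equation}\label{best}
\sum_{\vecv}w(\vecv)\,\PE(\vecv,\vecm(w))\;<\;\sum_{\vecv}w(\vecv)\,\PE(\vecv,\vech).
\end{equation}
In particular, the left side is finite, so the mean of a sample has finite
penalty at every possibility.
\end{prop}

\section{Proof of Theorem~\ref{thm1}}\label{main}

\noindent{\bf Part (a).}
By Proposition~\ref{p1}, $\vecf=\vecm(w)$ for some weighting $w$. If
$\vecg\ne\vecf$, then (\ref{best}) forces $\PE(\vecv,\vecf)<\PE(\vecv,\vecg)$
for some $\vecv$.

\bigskip
\noindent{\bf Part (b).}
Let $\vecf$ be incoherent. For each integer $N\ge|V|$, define the advantage of
a forecast $\vech$ at $\vecv$, and the total advantage of a sample $w$, by
\[
a_N(\vecv,\vech)=\min\{\PE(\vecv,\vecf),N\}-\PE(\vecv,\vech),
\qquad
A_N(w)=\sum_{\vecv}w(\vecv)\,a_N(\vecv,\vecm(w)).
\]
By Proposition~\ref{p2}, $a_N(\vecv,\vech)$ is finite whenever $\vech$ is the
mean of a sample. Among the finitely many samples of size $N$, let $w_N$
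minimize $A_N$. We claim that the coherent forecast $\vecg_N=\vecm(w_N)$
strongly dominates $\vecf$ for all large $N$.

Suppose not. Since $V$ is finite, some $\vecy\in V$ satisfies
$\PE(\vecy,\vecf)\le\PE(\vecy,\vecg_N)<\infty$ for infinitely many $N$. Restrict
attention to a subsequence of these $N$ along which $w_N/N$ converges, say to the
weighting $p$. Then $\vecg_N$ tends to $\vecg=\vecm(p)$, and so
\begin{equation}\label{y}
\PE(\vecy,\vecf)\le\PE(\vecy,\vecg),\qquad \PE(\vecy,\vecf)<\infty.
\end{equation}
As $\vecg$ is coherent, it differs from $\vecf$. Hence (\ref{best}), applied to
$p$ and $\vecf$, yields an $\vecx\in V$ with
\begin{equation}\label{x}
\PE(\vecx,\vecg)<\PE(\vecx,\vecf),\qquad p(\vecx)>0.
\end{equation}

For large $N$ we therefore have $w_N(\vecx)\ge2$, and exchanging one copy of
$\vecx$ for a copy of $\vecy$ turns $w_N$ into another sample $w_N'$ of size
$N$. Its mean $\vecg_N'=\vecg_N+(\vecy-\vecx)/N$ also tends to $\vecg$. Now
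\begin{align*}
A_N(w_N)&\le A_N(w_N') &&\text{[choice of $w_N$]}\\
&=\sum_{\vecv}w_N(\vecv)\,a_N(\vecv,\vecg_N')+a_N(\vecy,\vecg_N')-a_N(\vecx,\vecg_N')\\
&\le A_N(w_N)+a_N(\vecy,\vecg_N')-a_N(\vecx,\vecg_N') &&\text{[Proposition~\ref{p2}]}.
\end{align*}
Thus $a_N(\vecx,\vecg_N')\le a_N(\vecy,\vecg_N')$. Letting $N\to\infty$ gives
\[
\PE(\vecx,\vecf)-\PE(\vecx,\vecg)\;\le\;\PE(\vecy,\vecf)-\PE(\vecy,\vecg),
\]
where neither side has the form $\infty-\infty$ because $\PE(\vecx,\vecg)$ and
$\PE(\vecy,\vecf)$ are finite. The left side is positive by (\ref{x}), and the
right side is at most zero by (\ref{y}). This contradiction proves the claim.
\hfill\qed

\bigskip
It may help to see why the usual preliminaries have disappeared. The minimum is
taken over a finite set, so nothing need be proved about the continuity or
convexity of the function minimized. The exchange stands in for
differentiation and for separation. Finally, a sample contains every
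possibility, so its mean has finite penalties from the start and never has to
be moved off the boundary.

\section{Proofs of Propositions~\ref{p1} and~\ref{p2}}\label{proofs}

\begin{proof}[Proof of Proposition~\ref{p1}]
Given a probability measure $\mu$, the weighting
$w(\vecv)=\mu\{\omega:\vecv_\omega=\vecv\}$ has mean
$(\mu(E_1),\dots,\mu(E_n))$. Conversely, given $w$, choose for each $\vecv\in V$
one point $\omega$ with $\vecv_\omega=\vecv$, and put mass $w(\vecv)/|w|$ there.
The resulting measure gives $E_i$ the probability $\vecm(w)_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Write $\vecq=\vecm(w)$. The possibilities with $v_i=1$ have total weight
$|w|q_i$, so for every forecast $\vech$,
\[
\sum_{\vecv}w(\vecv)\,\PE(\vecv,\vech)=|w|\sum_{i=1}^n\bigl[q_i\,s(1,h_i)+(1-q_i)\,s(0,h_i)\bigr].
\]
By Definition~\ref{rule}(a), the $i$th bracket is least at $h_i=q_i$ and only
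there. Its least value is finite, being strictly smaller than its other values.
Summing over $i$ gives (\ref{best}).
\end{proof}

\section{Generalizations}

\subsection{Penalty functions}

Additivity was used only to obtain Proposition~\ref{p2} and the continuity of
$\PE$. Both survive if each event has its own proper scoring rule, so
Theorem~\ref{thm1} does too. In fact, the same proof yields the non-additive
theorem of Pettigrew, Nielsen and Pruss, in Nielsen's ``quasi-strict'' form.

\begin{thm}\label{thm2}
Let $\mathcal F\subseteq\mathbb R^n$ contain the coherent forecasts, and let
$\PE:V\times\mathcal F\to[0,\infty]$ be such that each $\PE(\vecv,\cdot)$ has a
continuous restriction to the coherent forecasts. Suppose that for every
weighting $w$, inequality (\ref{best}) holds for all incoherent
$\vech\in\mathcal F$, and holds with $\le$ for all coherent $\vech$. Then every
incoherent $\vecf\in\mathcal F$ is strongly dominated by a coherent forecast.
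\end{thm}

\begin{proof}
Repeat the proof of Theorem~\ref{thm1}(b). The strict inequality with
$\vech=\vecf$ shows that means of samples have finite penalties, and also gives
(\ref{x}). The comparison of $\vecg_N$ with $\vecg_N'$ needs only the weak
inequality. All limits are taken along coherent forecasts.
\end{proof}

\subsection{Discontinuous scoring rules}

Continuity entered only when we let $N\to\infty$. It is known that it cannot
simply be dropped \citep{SSK09,Pruss24}, and here is a quick example. Let
$r(x)=1$ for $x\ge\frac12$ and $r(x)=0$ otherwise, and put
\[
s(i,x)=(i-x)^2+|i-r(x)|.
\]
Announcing $x=p$ minimizes the expectation of each term, uniquely so for the
first, and therefore Definition~\ref{rule}(a) holds. Take $n=2$ and $E_1=E_2$,
different from $\emptyset$ and $\Omega$. The incoherent forecast $(1,0)$ has
penalty $2$ at both possibilities. Every coherent forecast has the form $(x,x)$,
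and has penalty at least $\frac52$ at one of them. So no coherent forecast
dominates $(1,0)$, even weakly. How far continuity can be weakened in the
non-additive setting is determined by \citet{Pruss24}.

\end{document}
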